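# Neighbor Selection without Cluster Assumptions: Poisson Candidate Lists Always Converge, Fixed-Size Lists Need Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** In peer-to-peer clustered federated learning, a client compares the models of a few random peers, keeps those that suit it, and offers the result to others. Existing guarantees assume separated clusters or an error-free similarity metric. We analyze the feedback created by selection without either assumption: clients may rank a pool of models in arbitrary, noisy and conflicting ways.

If the number of candidates is Poisson with mean $l$, the population of models converges to a unique limit from every fully supported start. For every $r$ simultaneously, the limit serves all but an $r/l$ fraction of clients at least as well as any $r$ models of the pool. A finite network comes close to this limit, on average, within logarithmically many rounds. If the number of candidates is fixed, the convergence theorem is false. Every top-$k$-of-$l$ rule has an unstable equilibrium on some instance. For best-of-$l$ selection with $l\ge3$, almost every trajectory can fail to converge, and the critical switching probability for stability is exactly $(l-2)/(l-1)$.

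## 1 Introduction

Clients in federated learning (FL) often want different models. Clustered FL keeps several models and assigns clients to them, usually with their number fixed in advance [4]. Li et al. [1] proposed to avoid this choice through peer-to-peer (P2P) neighbor matching. In their method PANM, as in PENS [2], each client samples $l$ peers and selects the $k$ most similar. Clusters are expected to emerge from these local choices.

The analysis in [1] leaves out two things. It assumes that every same-cluster peer scores above every other peer, although the experiments there suggest that real data have no definite cluster structure. It also ignores neighbors of neighbors. Yet a model selected in one round is offered in the next, so each choice changes what other clients see.

Without separated clusters, this feedback has no evident objective function. A majority may prefer model $a$ to $b$, another $b$ to $c$, and a third $c$ to $a$. Does neighbor selection then settle down, and is its outcome any good?

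We answer these questions for the selection mechanism itself, with models drawn from a common pool and forwarded without parameter averaging. The answer depends on whether the number of candidates is fixed or Poisson. The contributions are the following.

- We introduce Poisson Neighbor Selection (PNS) and prove that its population converges to a unique equilibrium for **all** client preferences. The iterates themselves converge, with no small step size (Theorem 1).
- We give a non-asymptotic bound for a network of $n$ clients, from any initial state. It involves no separation, model dimension or number of clusters (Theorem 2).
- We show that the equilibrium competes with the globally best choice of $r$ pool models, for every $r$ at once (Corollary 1).
- We prove that every fixed-size top-$k$ rule can be unstable, and find the exact stability threshold for $k=1$ (Theorems 3 and 4).

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the method and the theorems. Section 5 works out two examples, Section 6 discusses limitations, and Section 7 concludes. Proofs are in the appendices.

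## 2 Related Works

**Clustered and Peer-to-peer Federated Learning.** The guarantee for IFCA [4] needs the number of clusters, separation and a good initialization. Su et al. [7] remove the initialization for mixed regression. Werner et al. [5] and CoBo [6] treat smooth losses under conditions that separate the gradients of different clusters. PANM [1], PENS [2] and DAC [3] choose among sampled peers by similarity. We know of no convergence theorem for this kind of selection under unrestricted heterogeneity.

**Stable Lotteries.** The equilibrium concept used here is known in social choice. Cheng et al. [8] proved that there are random committees which no single alternative beats for many voters, and computed them by multiplicative weights. Charikar et al. [9] obtained versions made of independent draws, using convex functions of rank. Cai and Zheng [10] study such an equilibrium, and self-play for it, in language model alignment. The existence of our equilibrium and the form of its $1/l$ guarantee follow this line of work.

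**Selection Dynamics.** For strictly convex rank functions, uniqueness and continuous-time convergence can be derived from the theory of socially concave and stable games [13], [14]. Theorem 3 shows that convexity is not enough for discrete rounds. The two-candidate case is a zero-sum game, where discrete updates are known to spiral outward [15] and time averages are used instead [12]. For an urn driven by a tournament, with vanishing steps, three candidates restore convergence [11].

Selecting the best of a Poisson sample appears in plant competition models [17] and, for a single reward, in language model decoding [18]. Our entropy argument is modeled on the analysis of alternating minimization by Csiszár and Tusnády [16], although no objective is being minimized here.

## 3 Problem Formulation

There are $n$ clients and a pool $\mathcal W$ of $M$ models, for example the locally trained models of $M$ clients. In every round, client $i$ draws a strict ranking $\succ$ of the pool from a law $P_i$, independently of everything else. The ranking may come from a validation loss or a gradient similarity, and may be deterministic or noisy. A client only evaluates the models it receives.

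The **profile** is $P=\frac1n\sum_iP_i$. We assume nothing about it.

| Notation | Meaning |
|---|---|
| $n,\ M$ | Numbers of clients and of pool models |
| $l$ | Size, or mean size, of a candidate list |
| $\rho$ | Probability that a client replaces its offer |
| $\mu_t,\ \mu^*$ | Population of offers in round $t$, and its equilibrium |
| $\Psi,\ R_\mu$ | Selection rule and reproduction rate |

A **population** is a probability vector $\mu$ on $\mathcal W$, giving the share of each model among the offers. For $s\in[0,1]$, let

$$V_\mu(\succ,w,s)=\mu(\{v:v\succ w\})+s\,\mu(w).$$

This is the share of offers ranked ahead of a copy of $w$, where $s$ breaks ties among copies. An unadorned $\mathbb E$ applied to $V_\mu$ averages over $\succ\,\sim P$ and uniform $s$.

**Definition 1 (Selection Rule).** A selection rule is a $C^2$ function $\Psi:[0,1]\to[0,\infty)$ with $\int_0^1\Psi=1$ and $\Psi'<0$ on $(0,1)$. Its population dynamics is

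$$\mu_{t+1}(w)=\mu_t(w)R_{\mu_t}(w),\qquad R_\mu(w)=\mathbb E\,\Psi\big(V_\mu(\succ,w,s)\big).\tag{1}$$

If $w\sim\mu$, then $V_\mu$ is uniform on $[0,1]$. Hence $\sum_w\mu(w)R_\mu(w)=1$, and (1) maps populations to populations.

**Definition 2 (Equilibrium).** A population $\mu^*$ is an equilibrium if $R_{\mu^*}(w)\le1$ for all $w\in\mathcal W$. Equality then holds on the support of $\mu^*$.

## 4 Method

### 4.1 Selection from Fixed-Size Lists

Suppose a client draws $l$ independent candidates from $\mu$ and keeps the best $k<l$. With probability $\rho$ it replaces its offer by a uniformly chosen one of these $k$. This is the top-$k$ rule of [1], [2] with fresh lists, and with the average of the selected models replaced by their mixture.

In an infinite network it gives (1) with

$$\Psi=1-\rho+\rho\psi,\qquad \psi(v)=\frac lk\Pr\big[\mathrm{Bin}(l-1,v)\le k-1\big].\tag{2}$$

### 4.2 PNS: Poisson Neighbor Selection

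In PNS, clients push their offers to random peers, so the size of a candidate list is random. Fix $l\ge1$ and $0<\rho\le1-e^{-l}$, and put $c=\lceil1/\rho\rceil$.

> **Algorithm 1: one round of PNS**
>
> 1. Each client has one offer. The owner of each pool model has $c$ additional permanent offers of that model.
> 2. Each offer is sent an independent $\mathrm{Poisson}\big(ln/(n+cM)\big)$ number of times, each time to a uniformly random client.
> 3. A client that receives at least one model uses the one it ranks highest. With probability $\rho/(1-e^{-l})$, it also makes that model its offer.
> 4. Every other offer stays unchanged.

Let $N_t(w)$ count the non-permanent offers of $w$, and let

$$\hat\mu_t(w)=\frac{N_t(w)+c}{n+cM}.$$

Each client receives $\mathrm{Poisson}(l\hat\mu_t(w))$ copies of $w$, independently over clients and models. It therefore evaluates at most $l$ models per round on average. As $n\to\infty$, the population follows (1) with

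$$\Psi=1-\rho+\rho\psi,\qquad \psi(v)=\frac{l\,e^{-lv}}{1-e^{-l}}.\tag{3}$$

The value $\rho=1-e^{-l}$ is undamped: every client that receives anything switches. In both (2) and (3), $\psi$ is itself a selection rule and has the same equilibria as $\Psi$.

### 4.3 Theoretical Analysis

**Convergence for Arbitrary Preferences.** Write $\mathrm{KL}$ for relative entropy, with natural logarithms.

**Theorem 1 (Global Convergence).** *Let $\Psi$ be a positive selection rule with $\log\Psi$ strictly convex. Every profile has exactly one equilibrium $\mu^*$. From every fully supported $\mu_0$, the quantity $\mathrm{KL}(\mu^*\|\mu_t)$ is nonincreasing and $\mu_t\to\mu^*$.*

*This applies to PNS for all $l$ and $\rho$, including the undamped case.*

To measure speed from the clients' point of view, define

$$q_\mu(\succ,w)=\exp\big(-l\,\mu(\{v:v\succeq w\})\big).$$

This is the probability that a Poisson list **misses** $w$, meaning that it contains nothing ranked at least as high as $w$. Put

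$$\operatorname{dist}(\mu)=\mathbb E\max_w\big|q_\mu(\succ,w)-q_{\mu^*}(\succ,w)\big|.$$

It vanishes only at $\mu=\mu^*$.

**Theorem 2 (Rate and Finite Networks).** *For PNS and every profile, the following hold.*

*(i) From the uniform population, the dynamics (1) satisfies*

$$\sum_{t=0}^\infty\operatorname{dist}(\mu_t)^3\le\frac{30\log M}{\rho(1-\rho)}.$$

*(ii) From any initial offers and for every $T\ge1$, Algorithm 1 satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\operatorname{dist}(\hat\mu_t)^3\le\frac{30}{\rho(1-\rho)}\left(\frac{\log(n+1)}T+\frac{cM}n\right).$$

Take $\rho=1/2$. By (i), the population is at distance more than $\epsilon$ in at most $120\epsilon^{-3}\log M$ rounds of its entire trajectory. By (ii), a network with $n\ge480M/\epsilon^3$ has average expected distance at most $\epsilon$ once $T\ge240\epsilon^{-3}\log(n+1)$.

**Competing with Every Number of Clusters.** Suppose client $i$ has a loss $F_i:\mathcal W\to[0,1]$ and ranks models by an estimate $\hat F_i$. Define

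$$\xi=\frac1n\sum_i\mathbb E\max_w|\hat F_i(w)-F_i(w)|,\qquad 
\mathrm{OPT}_r=\min_{S\subseteq\mathcal W,\ |S|=r}\frac1n\sum_i\min_{w\in S}F_i(w).$$

Thus $\mathrm{OPT}_r$ is the global optimum, over the pool, of the clustered FL objective with $r$ models. With $d$ independent validation samples per client and losses in $[0,1]$, Hoeffding's lemma gives $\xi\le\sqrt{\log(2M)/(2d)}$.

**Corollary 1 (No Number of Clusters).** *Let clients draw Poisson lists from $\mu$. For every set $S$ of $r$ models, the expected fraction of clients whose list misses their favorite member of $S$ is at most $r/l+\operatorname{dist}(\mu)$. The expected average loss of the models used is at most*

$$\min_{1\le r\le M}\Big(\mathrm{OPT}_r+\frac rl\Big)+\operatorname{dist}(\mu)+2\xi.$$

**Failure of Fixed-Size Lists.** Call the unique $v_0\in(0,1)$ with $\Psi(v_0)=1$ the neutral rank. Theorem 1 asks for convexity of $\log\Psi$ everywhere. Negative curvature at the neutral rank alone destroys its conclusion.

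**Theorem 3 (Instability).** *Let $\Psi$ be a selection rule with $(\log\Psi)''(v_0)<0$.*

*(i) There are a finite pool and a profile with a fully supported equilibrium at which the Jacobian of (1) has an eigenvalue of modulus greater than one.*

*(ii) If $\Psi$ is also a polynomial that is strictly convex on $[0,1]$, then on this profile $\mu_t$ has no limit for Lebesgue-almost every $\mu_0$.*

*The hypothesis holds for every rule (2) with $\rho=1$ and $1\le k<l$.*

**Theorem 4 (Exact Threshold for Best-of-$l$).** *Consider (2) with $k=1$ and $l\ge3$. Every profile has a unique equilibrium.*

*(i) If $0<\rho<\frac{l-2}{l-1}$, it is locally asymptotically stable for every profile.*

*(ii) If $\rho>\frac{l-2}{l-1}$, there is a profile on which almost every trajectory has no limit.*

*(iii) If $0<\rho\le\frac{l-2}{2(l-1)}$, it attracts every fully supported population, for every profile.*

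**Training during Selection.** A time-averaged guarantee survives if the models change. The argument is the usual one for multiplicative weights.

**Proposition 1 (Arbitrary Training).** *Regard $\mathcal W$ as a set of labels whose models, and hence the laws $P_i$, change between rounds in any history-dependent way. Run PNS with an integer $l\ge2$ and $\rho=1/l$. For every fixed set $S$ of $r$ labels, the expected fraction of clients who miss their current favorite in $S$, averaged over $T$ rounds, is at most*

$$\frac r{\log2}\left(\frac1{l-1}+\frac{\log(n+1)}T+\frac{lM}n\right).$$

## 5 Worked Examples

### 5.1 Separated Clusters

Suppose a share $\alpha$ of clients rank all models of a nonempty set $G$ above all others, and $\alpha l>1$. This is the analogue of the similarity assumption in [1]. Let $x=\mu^*(G)$ under PNS.

If $x=0$, any $w\in G$ has $\mathbb E\psi(V_{\mu^*})\ge\alpha l>1$, which is impossible. Summing the equilibrium equations over $G$ gives

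$$x\ge\alpha\int_0^x\psi\ge\alpha(1-e^{-lx}).$$

The probability $q=e^{-lx}<1$ that a list contains no model of $G$ therefore satisfies $q\le e^{-\alpha l(1-q)}$. So $q$ is at most the extinction probability of a $\mathrm{Poisson}(\alpha l)$ branching process. For $\alpha=1/2$ and $l=10$, this is below $0.7\%$, whatever the other clients prefer.

### 5.2 No Clusters at All

Place the $M$ models on a cycle, and let each client rank them clockwise from a uniformly random start. Consider a list of $L\ge1$ distinct models with gaps $g_1,\dots,g_L$. It misses a uniformly random model with probability

$$\sum_j\frac{g_j(g_j-1)}{2M^2}\ge\frac1{2L}-\frac1{2M}.$$

An empty list always misses. By convexity, any random list of mean size at most $l$, drawn independently of the client's ranking, misses some model with probability at least $\frac1{2l}-\frac1{2M}$. For $r=1$ and large pools, the miss bound in Corollary 1 is thus optimal within a factor of two.

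## 6 Discussion on the Applicability of PNS

**Averaging and Training.** The theorems concern selection and are not a convergence proof for all of PANM. A client may retain, average or fine-tune models for its own use, but it must forward them as in Algorithm 1. Guarantees are relative to the pool. Since Theorem 2(ii) holds from any state, it applies anew after each retraining of the pool. Under continual training, only Proposition 1 is proved.

**Choice of Parameters.** The finite-network bound needs $M\ll n$. Undamped PNS converges, but our rate for it contains a factor $e^l$, which $\rho=1/2$ removes. The negative results are worst-case statements about the infinite network. Global convergence of best-of-$l$ between the two thresholds of Theorem 4 remains open.

## 7 Conclusion

Neighbor selection needs neither separated clusters nor a reliable similarity metric to have a well-defined outcome. With Poisson candidate lists it converges to a unique population, which competes with the best $r$ pool models for every $r$. With fixed-size lists and no damping, it can be unstable however large the lists are.

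## Appendix A: Proof of Theorem 1 and Corollary 1

### A.1 Equilibria and a Change of Measure

Every selection rule has an equilibrium. By Brouwer's theorem, the map sending $\mu$ to the Euclidean projection of $\mu+R_\mu$ onto the simplex has a fixed point $\mu^*$. It satisfies $\langle\nu,R_{\mu^*}\rangle\le\langle\mu^*,R_{\mu^*}\rangle=1$ for every population $\nu$.

Write $V=V_\mu$ and $V^*=V_{\mu^*}$. For a fixed ranking, lay the pairs $(w,s)$ along an interval in ranked order. Then $V$ is continuous, piecewise linear and nondecreasing from $0$ to $1$. On the piece belonging to $w$, we have $dV=\mu(w)\,ds$.

**Lemma 1.** *Let $\mu^*$ be an equilibrium of a selection rule $\chi$, and define*

$$Q(\succ,w,ds)=P(\succ)\,\mu^*(w)\,\chi(V^*)\,ds.$$

*Then $Q$ is a probability measure with $w$-marginal $\mu^*$. For every population $\mu$,*

$$\mathbb E\,\chi(V(\succ,w,s))=\mathbb E_Q\Big[\frac{\chi(V)}{\chi(V^*)}\,\Big|\,w\Big]\quad\text{whenever }\mu^*(w)>0,\tag{4}$$

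$$\mathbb E_Q\big[(\log\chi)'(V^*)\,(V-V^*)\big]\ge0.\tag{5}$$

*Proof.* On the support of $\mu^*$ we have $\mathbb E\chi(V^*)=1$, and $\chi(V^*)>0$ for $s<1$. This gives the marginal and (4).

The difference $V-V^*$ vanishes at both ends of each ranking. Integration by parts shows that the left side of (5) equals

$$\mathbb E\!\int(V-V^*)\,d\chi(V^*)=\mathbb E\!\int\chi(V^*)\,d(V^*-V)=1-\sum_w\mu(w)\,\mathbb E\chi\big(V^*(\succ,w,s)\big).$$

This is nonnegative by Definition 2. ∎

Define the progress

$$\mathcal G(\mu)=\sum_{w:\mu^*(w)>0}\mu^*(w)\log R_\mu(w).$$

Along (1), whenever $\mathrm{KL}(\mu^*\|\mu_t)$ is finite,

$$\mathrm{KL}(\mu^*\|\mu_t)-\mathrm{KL}(\mu^*\|\mu_{t+1})=\mathcal G(\mu_t).\tag{6}$$

### A.2 Proof of Theorem 1

Let

$$B(x,y)=\log\Psi(x)-\log\Psi(y)-(\log\Psi)'(y)(x-y).$$

It is continuous, and positive unless $x=y$. Apply Lemma 1 with $\chi=\Psi$. Jensen's inequality in (4), followed by (5), gives

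$$\mathcal G(\mu)\ge\mathbb E_Q\big[\log\Psi(V)-\log\Psi(V^*)\big]\ge\mathbb E_QB(V,V^*)=:b(\mu).$$

The function $b$ is continuous and nonnegative. If $b(\mu)=0$, then for any ranking of positive probability, $V=V^*$ on the piece of every $w$ in the support of $\mu^*$. Comparing slopes gives $\mu(w)=\mu^*(w)$ there, so $\mu=\mu^*$.

By (6), relative entropy is nonincreasing and $\sum_tb(\mu_t)\le\mathrm{KL}(\mu^*\|\mu_0)<\infty$. Compactness gives $\mu_t\to\mu^*$. This holds for every equilibrium, so there is only one.

For (3), $\Psi$ is a positive constant plus an exponential, and so its logarithm is strictly convex. ∎

### A.3 Proof of Corollary 1

Since $V_\mu(\succ,w,s)\le\mu(\{v:v\succeq w\})$, the function $\psi$ in (3) satisfies

$$\mathbb E\,\psi(V_\mu(\succ,w,s))\ge l\,\mathbb E\,q_\mu(\succ,w).\tag{7}$$

At equilibrium the left side is at most $1$. Therefore

$$\mathbb E\max_{w\in S}q_\mu(\succ,w)\le\sum_{w\in S}\mathbb E\,q_{\mu^*}(\succ,w)+\operatorname{dist}(\mu)\le\frac rl+\operatorname{dist}(\mu).$$

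The left side is the probability of missing the favorite in $S$.

A client that does not miss uses a model $u$ with $\hat F_i(u)\le\min_S\hat F_i$. Hence $F_i(u)\le\min_SF_i+2\max_w|\hat F_i(w)-F_i(w)|$. A client that misses has loss at most $1$. Average over clients and optimize over $S$. ∎

## Appendix B: Proof of Theorem 2 and Proposition 1

**Lemma 2.** *For PNS and every population $\mu$,*

$$\mathcal G(\mu)\ge\frac{\rho(1-\rho)}{30}\operatorname{dist}(\mu)^3.$$

*Proof.* Apply Lemma 1 with $\chi=\psi$, and put $Y=l(V^*-V)$. By (5), $\mathbb E_QY\ge0$. Let $Z$ equal $Y$ with probability $\rho$ and $0$ otherwise, using an independent coin. By (4), $R_\mu(w)=\mathbb E_Q[e^Z\mid w]$ on the support of $\mu^*$.

Put $z_w=\mathbb E_Q[Z\mid w]$, and let $\sigma(x,y)=\min(|x-y|,1)$, which is a metric. We use two elementary inequalities:

- $e^x\ge1+x+\min(x^2,1)/e$ for all real $x$;
- $\log(1+y/e)\ge0.3y$ for $y\in[0,1]$.

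They give

$$\log R_\mu(w)=z_w+\log\mathbb E_Q[e^{Z-z_w}\mid w]\ge z_w+0.3\,\mathbb E_Q[\sigma(Z,z_w)^2\mid w].$$

Also, $(1-\rho)x^2+\rho y^2\ge\rho(1-\rho)(x+y)^2$. The triangle inequality then gives

$$(1-\rho)\sigma(0,z_w)^2+\rho\,\sigma(Y,z_w)^2\ge\rho(1-\rho)\min(Y^2,1).$$

Average over $w\sim\mu^*$. Since $\mathbb E_QZ\ge0$,

$$\mathcal G(\mu)\ge0.3\,\rho(1-\rho)\,\mathbb E_Q\min(Y^2,1).\tag{8}$$

Now fix a ranking, and put $H=\int_0^V\psi$ and $H^*=\int_0^{V^*}\psi$. These are continuous distribution functions along the ranking, and the conditional law under $Q$ is $dH^*$. Since $l\ge1$,

$$\min(Y^2,1)\ge(e^{-lV}-e^{-lV^*})^2=(1-e^{-l})^2(H-H^*)^2\ge\tfrac13(H-H^*)^2.$$

Let $\delta=\max|H-H^*|$. Suppose $H-H^*=\delta$ at some point. When $H^*$ has subsequently increased by $y\le\delta$, monotonicity of $H$ gives $H-H^*\ge\delta-y$. Hence $\int(H-H^*)^2dH^*\ge\delta^3/3$. The opposite sign is handled by moving backward.

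Finally, $\delta\ge\max_w|q_\mu-q_{\mu^*}|$. Substitute in (8) and use $\mathbb E\delta^3\ge(\mathbb E\delta)^3$. ∎

Theorem 2(i) follows from Lemma 2, (6) and $\mathrm{KL}(\mu^*\|\mu_0)\le\log M$.

**Lemma 3.** *In Algorithm 1, for every $w$ and conditionally on the past,*

$$\mathbb E\log\big(N_{t+1}(w)+c\big)\ge\log\big(N_t(w)+c\big)+\log R_{\hat\mu_t}(w)-\frac{cM}n.$$

*Proof.* We use the standard estimate for add-one smoothing. If $X$ is a sum of independent Bernoulli variables with mean $x>0$, then

$$\mathbb E\frac1{1+X}=\int_0^1\mathbb E u^X\,du\le\int_0^1e^{-x(1-u)}\,du\le\frac1x.$$

By Jensen's inequality, $\mathbb E\log(1+X)\ge\log x$.

Clients act independently given the past, so this applies to $X=N_{t+1}(w)+c-1$. Put $f=\mathbb E\psi(V_{\hat\mu_t}(\succ,w,s))$. Since $\rho c\ge1$,

$$\begin{aligned}
x&=(1-\rho)N_t(w)+c-1+\rho n\hat\mu_t(w)f\\
&\ge(N_t(w)+c)\Big(1-\rho+\frac{\rho nf}{n+cM}\Big)\ge\frac{(N_t(w)+c)R_{\hat\mu_t}(w)}{1+cM/n}.
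\end{aligned}$$

Take logarithms. ∎

The quantity $\log(N_t(w)+c)$ lies in an interval of length at most $\log(n+1)$. Telescoping Lemma 3 gives

$$\frac1T\sum_{t<T}\mathbb E\log R_{\hat\mu_t}(w)\le\frac{\log(n+1)}T+\frac{cM}n.\tag{9}$$

Average (9) over $w\sim\mu^*$ and apply Lemma 2. This proves Theorem 2(ii). ∎

For Proposition 1, Lemma 3 and (9) remain valid when $R$ is computed from the current profile. Let $q=\mathbb E q_{\hat\mu_t}(\succ,w)\in[0,1]$, averaged over that profile. With $\rho=1/l$, inequality (7) gives

$$R_{\hat\mu_t}(w)\ge1-\tfrac1l+q\ge(1-\tfrac1l)(1+q).$$

Thus $\log R_{\hat\mu_t}(w)\ge q\log2-\frac1{l-1}$. Insert this in (9) and sum over $w\in S$. ∎

## Appendix C: Proof of Theorem 3 and Theorem 4

### C.1 Proof of Theorem 3(i)

The hypothesis says that $\Psi''(v_0)<\Psi'(v_0)^2$. We construct a group of "inner" models with an oscillating mode for which Jensen's inequality is almost tight. We then place the group at the neutral rank.

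For a law on rankings of $N$ inner models and a complex vector $g$, define

$$D_g(\succ,w,s)=\frac1N\Big(\sum_{v\succ w}g(v)+s\,g(w)\Big),$$

$$\|g\|^2=\frac1N\sum_w|g(w)|^2,\qquad \mathcal E(g)=\frac1N\sum_w\mathbb E|D_g(\succ,w,s)|^2.$$

Let $K$ be the real antisymmetric matrix with off-diagonal entries $K_{wv}=(\Pr[v\succ w]-\frac12)/N$. If $\sum g=0$, then $\mathbb E D_g=Kg$. The condition $K\mathbf1=0$ says that all models have the same mean position.

**Step 1: A spiral profile.** Fix $m\ge2$. The inner models are the pairs $(j,a)\in\{1,\dots,m\}\times\mathbb Z_{2m}$, so $N=2m^2$. Draw $b$ uniformly from $\mathbb Z_{2m}$. At position $x\in\{0,\dots,N-1\}$ of the ranking, place the model

$$(j_x,\ b+x),\qquad\text{where } j_x=\min(t,\,2m+1-t)\text{ and } t=\lfloor x/m\rfloor+1.$$

Level $j$ occupies the stretches $t=j$ and $t=2m+1-j$. These have opposite parity, so every model appears exactly once. The position of a model is uniform on its two stretches, which are symmetric about the middle. Hence $K\mathbf1=0$.

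Let $\zeta=e^{\mathrm i\pi/m}$ and $h(j,a)=j\zeta^a$. Then $\sum h=\sum h^2=0$. With $j_{-1}=0$, summation by parts gives

$$(\zeta-1)\sum_{y<x}j_y\zeta^{b+y}=j_x\zeta^{b+x}-\zeta^b\sum_{y\le x}(j_y-j_{y-1})\zeta^y.$$

The level changes only at the start of a stretch, where $\zeta^y=(-1)^{t-1}$. Moving from level $j$ to $j+1$ adds $(-1)^j$ to the last sum. Moving back from $j+1$ to $j$ subtracts $(-1)^j$. At level $j$, that sum therefore equals $e_j:=j\bmod2$. For $w=(j,a)$ we obtain

$$N D_h=\Big(\frac1{\zeta-1}+s\Big)h(w)-\frac{e_j\zeta^b}{\zeta-1}.$$

Since $\mathbb E\zeta^b=0$,

$$Kh=-\frac{\mathrm i}{2N}\cot\Big(\frac\pi{2m}\Big)h,\qquad 
N^2\operatorname{Var}(D_h\mid w)=\frac{e_j}{4\sin^2(\pi/2m)}+\frac{j^2}{12}.$$

Using $\|h\|^2\ge m^2/3$,

$$1\le\frac{\mathcal E(h)}{\|Kh\|^2}\le1+\frac3{m^2\cos^2(\pi/2m)}+\frac{\tan^2(\pi/2m)}3.$$

The right side tends to $1$. Fix $m$ so large that

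$$\Psi'(v_0)^2\|Kh\|^2>\Psi''(v_0)\,\mathcal E(h).\tag{10}$$

**Step 2: A simple eigenvalue.** Every sufficiently small real antisymmetric matrix is the matrix $K$ of some law. This is McGarvey's construction [19]. The equal mixture of the rankings $(v,w,\text{rest})$ and $(\text{reversed rest},v,w)$ is biased only on the pair $v,w$. Such laws can be mixed with each other and with the uniform law.

Realize in this way a small nonzero multiple $K'$ of $\mathrm i(hh^\dagger-\bar h\bar h^\dagger)$. The vectors $h,\bar h,\mathbf1$ are orthogonal. So $h$ is an eigenvector of $K'$ with nonzero eigenvalue. Moreover, $K'$ vanishes on $\{h,\bar h\}^\perp$, which contains $\mathbf1$ and is invariant under $K$.

Mix a sufficiently small positive amount of this law into the spiral profile, and call the result $P^{\rm in}$. From now on $K$ and $\mathcal E$ refer to $P^{\rm in}$. Then $K\mathbf1=0$, the vector $h$ belongs to a simple eigenvalue of $K$, and (10) still holds.

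**Step 3: Placement at the neutral rank.** Add $L$ outer models, ranked in uniformly random order. Insert the inner models as one contiguous block after the first $I$ outer models. Here $I\in\{\lfloor v_0L\rfloor-1,\lfloor v_0L\rfloor+1\}$ is independent of both orders.

Let $\mu^*$ give mass $\epsilon/N$ to each inner model and $(1-\epsilon)/L$ to each outer model. The block occupies the ranks $v_I+\epsilon u$ for $u\in[0,1]$, where $v_I=(1-\epsilon)I/L$.

The two values of $I/L$ lie strictly on opposite sides of $v_0$. For small $\epsilon$, we can therefore choose the law of $I$ so that

$$\mathbb E\int_0^1\Psi(v_I+\epsilon u)\,du=1.\tag{11}$$

This law converges as $\epsilon\to0$. Under its limit, put $\alpha_1=\mathbb E\Psi'(I/L)<0$ and $\alpha_2=\mathbb E\Psi''(I/L)$. By (10), we can fix $L$ so large that

$$\alpha_1^2\|Kh\|^2>\alpha_2\,\mathcal E(h).\tag{12}$$

**Step 4: An exact equilibrium.** By (11), the inner reproduction rates at $\mu^*$ average to $1$ under any law on inner rankings. Under $P^{\rm in}$, all mean positions agree. By Taylor's theorem the rates are then $\mathbf1+\gamma$, with $\sum\gamma=0$ and $\|\gamma\|_\infty=O(\epsilon^2)$.

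Let $P^w$ rank $w$ first and the other inner models uniformly. Its rates are $\mathbf1+\kappa(\mathbf1_{\{w\}}-\mathbf1/N)$, where $\kappa=(|\alpha_1|/2+o(1))\epsilon$. Replace the inner law by the normalization of

$$P^{\rm in}+\sum_w\frac{\|\gamma\|_\infty-\gamma(w)}\kappa\,P^w.$$

The added weights are nonnegative and $O(\epsilon)$, and they cancel $\gamma$ exactly. All inner rates now equal $1$.

The outer rates are equal by symmetry. They equal $1$ because $\sum_w\mu^*(w)R_{\mu^*}(w)=1$. Thus $\mu^*$ is a fully supported equilibrium.

**Step 5: The unstable mode.** Perturb the inner masses to $(\epsilon/N)(1+g)$ with $\sum g=0$. The block is contiguous, so the outer rates do not change. These perturbations therefore form an invariant subspace of the Jacobian. On it, the Jacobian is $\mathrm{Id}+A_\epsilon$, where

$$(A_\epsilon g)(w)=\epsilon\,\mathbb E\big[\Psi'(V^*)D_g(\succ,w,s)\big].$$

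As $\epsilon\to0$, we have $A_\epsilon/\epsilon\to\alpha_1K$. By Step 2, $A_\epsilon$ has eigenvectors $g_\epsilon\to h$ whose eigenvalues $\lambda_\epsilon$ satisfy

$$|\lambda_\epsilon|^2\|g_\epsilon\|^2=\epsilon^2\big(\alpha_1^2\|Kh\|^2+o(1)\big).$$

As a function of the position $u\in[0,1]$ in the block, $D_g$ has derivative $g$ and vanishes at both ends. Integration by parts gives

$$\begin{aligned}
2\operatorname{Re}\lambda_\epsilon\,\|g_\epsilon\|^2
&=\epsilon\,\mathbb E\int_0^1\Psi'(v_I+\epsilon u)\,d|D_{g_\epsilon}|^2\\
&=-\epsilon^2\,\mathbb E\int_0^1\Psi''(v_I+\epsilon u)|D_{g_\epsilon}|^2\,du
=-\epsilon^2\big(\alpha_2\mathcal E(h)+o(1)\big).
\end{aligned}$$

By (12), $|1+\lambda_\epsilon|^2=1+2\operatorname{Re}\lambda_\epsilon+|\lambda_\epsilon|^2>1$ for small $\epsilon$. ∎

**The rules (2).** For $\rho=1$, differentiating the binomial tail gives

$$-(\log\psi)'(v)=\frac{(l-1)\binom{l-2}{k-1}}{\sum_{j=0}^{k-1}\binom{l-1}j\,v^{\,j-k+1}(1-v)^{k-j}}.$$

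Every term of the denominator has a negative derivative on $(0,1)$. Hence $(\log\psi)''<0$ there, and the hypothesis of Theorem 3 holds.

### C.2 Proof of Theorem 3(ii)

First, a strictly convex rule has only one equilibrium. Suppose there were two, and let $\mu$ be their midpoint. Since $V_\mu$ is linear in $\mu$, we have $R_\mu(w)\le1$ for all $w$. The inequality is strict at any $w$ where the two equilibria differ, and such a $w$ has $\mu(w)>0$. This contradicts $\sum_w\mu(w)R_\mu(w)=1$.

A fully supported trajectory remains fully supported. If it converges, its limit is an equilibrium, since a model with limiting rate above $1$ would grow geometrically. It therefore suffices to show that the set of starts attracted to $\mu^*$ is null.

Split the tangent space at $\mu^*$ into the generalized eigenspaces with modulus above one and at most one, and use adapted norms. The first part is nontrivial by (i). Consider two points in a small neighborhood of $\mu^*$ whose difference is at least as large in the first part as in the second. The same holds for their images, and the first part grows by a fixed factor above one.

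Two such distinct points cannot both stay in the neighborhood forever. The set $\mathcal S$ of points that never leave it is thus a Lipschitz graph over a subset of the second part, and is null.

The map (1) is polynomial and sends every face of the simplex into itself. It is therefore onto, by a standard consequence of Brouwer's theorem. By Sard's theorem, its Jacobian determinant is a nonzero polynomial. So the map is a local diffeomorphism almost everywhere, and preimages of null sets are null.

Every trajectory converging to $\mu^*$ eventually enters $\mathcal S$. Its start lies in a countable union of null sets. ∎

### C.3 Proof of Theorem 4

Here $\psi(v)=l(1-v)^{l-1}$ is strictly convex, so the equilibrium is unique by C.2. With $u=1-v$,

$$\Psi\Psi''-(\Psi')^2=\rho\,l(l-1)u^{l-3}\big[(1-\rho)(l-2)-\rho\,l u^{l-1}\big].$$

At the neutral rank, $lu^{l-1}=1$, and the bracket is negative exactly when $\rho>\frac{l-2}{l-1}$. Theorem 3 then gives (ii). If $\rho\le\frac{l-2}{2(l-1)}$, the bracket is positive for all $u<1$, and Theorem 1 gives (iii).

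For (i), apply Lemma 1 with $\chi=\psi$. Put $Z=(1-V)/(1-V^*)$, and let $x_w=\mathbb E_Q[Z\mid w]$ on the support of $\mu^*$. Each $x_w$ is affine in $\mu$ and equals $1$ at $\mu^*$. Inequality (5) says that $\sum_w\mu^*(w)x_w\ge1$. By (4) and Jensen's inequality,

$$\log R_\mu(w)\ge\varphi(x_w),\qquad \varphi(x)=\log\big(1-\rho+\rho x^{l-1}\big).$$

We have $\varphi(1)=0$ and $\varphi'(1)>0$. Under the hypothesis of (i),

$$\varphi''(1)=\rho(l-1)\big[(l-2)-\rho(l-1)\big]>0.$$

For $\mu$ near $\mu^*$, it follows that

$$\mathcal G(\mu)\ge\varphi'(1)\sum_w\mu^*(w)(x_w-1)\ge0.$$

Equality forces $x_w=1$ and equality in Jensen's inequality. Then $Z=1$ almost surely under $Q$, so $\mu=\mu^*$ as in A.2.

By Pinsker's inequality, the small sublevel sets of $\mathrm{KL}(\mu^*\|\cdot)$ are arbitrarily small compact neighborhoods of $\mu^*$ in the simplex. By (6), they are invariant, and $\sum_t\mathcal G(\mu_t)<\infty$ within them. There $\mathcal G$ is continuous and vanishes only at $\mu^*$, so $\mu_t\to\mu^*$. ∎
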